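# Exact Model-Agnostic Equivariance in Õ(√|G|) Expected Forward Passes for Permutation Output Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitune makes a model equivariant to a finite group $G$ with $|G|$ forward passes. For a product group, Baltaji, Basu and Varshney replace the product of the factor orders by their sum, and lose expressivity in return. We determine how far the count can fall without this loss.

We consider models with bounded outputs whose coordinates are permuted by $G$. For every finite group and every fixed accuracy, we construct a randomized wrapper that is exactly equivariant for every seed. On each input it matches equitune to that accuracy with high probability, and uses $O(\sqrt{|G|}\log^{3/2}|G|)$ passes in expectation.

We then prove lower bounds for wrappers that see the input only through network evaluations on its transformed copies, assuming some input has trivial stabilizer. Such wrappers need $\Omega(\sqrt{|G|})$ passes. If the passes must, with high probability, fit into a fixed number $d$ of batches, the optimal count is $|G|^{1/(2-2^{1-d})}$ up to logarithmic factors. In this setting, the sum of the orders is therefore attainable up to logarithms for two factors, and unattainable for three or more large factors of equal order.

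## 1 Introduction

Averaging over a group is the simplest way to make a pretrained network equivariant. Equitune (Basu et al., 2023b) does this with $n=|G|$ forward passes. It needs no knowledge of the network, and no knowledge of the input beyond the ability to transform it.

Baltaji et al. (2024) reduce the cost for product groups. Their design, multi-equitune, uses $O(|G_1|+|G_2|)$ passes for $G_1\rtimes G_2$. It assumes commuting output actions and partially invariant input features, which are defined through a canonical representative. As its authors note, it is not universal. This leaves two questions. Can the sum of the orders be reached while keeping the predictions of equitune? Can it be reached for many factors when no canonical representative is supplied?

We answer the first question positively, up to logarithms, for two factors and bounded outputs with a permutation action. Our design evaluates the model on a random subset of $G$ of size about $\sqrt n$. This subset overlaps each of its translates, and the design checks that every overlap has nearly the same mean. Runs on two transformed copies of an input share one overlap, so they cannot both pass the check and disagree. A run that fails the check looks further and adopts the answer of any run that would pass. Sampling error thus affects cost and accuracy, but never equivariance.

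We answer the second question negatively, for wrappers that access the input only through evaluations on transformed copies. We also find the price of evaluating in parallel. For fixed accuracy, and up to logarithms, the optimal expected counts are as follows.

| Batches | 1 | 2 | 3 | fixed $d$ | $\log_2\log_2 n$ or more |
|---|---|---|---|---|---|
| Passes | $n$ | $n^{2/3}$ | $n^{4/7}$ | $n^{1/(2-2^{1-d})}$ | $n^{1/2}$ |

The design and the lower bounds are in §3, and their consequences for product groups are in §4. Appendix B contains the proofs.

## 2 Background and Related Works

Standard tools are recalled in Appendix A.

**Group equivariance.** Let a finite group $G$ of order $n\ge2$ act on sets $\mathcal X$ and $\mathcal Y$. A map $f:\mathcal X\to\mathcal Y$ is equivariant if $f(ax)=af(x)$ for all $a$ and $x$. For a model $M$, put $y_g(x)=g^{-1}M(gx)$. Then

$$y_g(ax)=a\,y_{ga}(x). \tag{1}$$

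Equitune returns $M_G(x)=\frac1n\sum_g y_g(x)$.

**Model-agnostic group equivariant networks.** Frame averaging (Puny et al., 2022), canonicalization (Kaba et al., 2023) and probabilistic symmetrization (Kim et al., 2023) save passes by using an equivariant component that is already available.

The closest results without such a component are due to Tahmasebi & Weber (2025; 2026). They show that averaging with fixed weights needs all $n$ elements to give exact symmetry on a sufficiently rich function class. They also show that $O(\log n)$ random elements give approximate symmetry at fixed accuracy. Our wrapper is nonlinear and adaptive, which lets it keep exact symmetry with far fewer than $n$ passes.

**Additional related works.** Benjamini et al. (2005) construct particular symmetric Boolean functions that can be evaluated without error by reading $O(\sqrt{n\log n})$ bits of a uniformly random input. In our problem the group is prescribed, the values are arbitrary, and the output must approximate their mean. Our Thm. 4 adapts the disjointness argument of their lower bound.

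We borrow several other ideas.

- Pairwise intersecting sets of size $\sqrt n$ are the quorums of Maekawa (1985).
- Random thresholds for means and frequent values are used in replicable learning (Impagliazzo et al., 2022). There, two runs agree with high probability rather than always.
- The exponent $1/(2-2^{1-d})$, its schedule, and the division into cases in our lower bound follow work on batched bandits (Perchet et al., 2016; Gao et al., 2019).
- Our auxiliary Lem. 4 follows the use of Shearer's inequality for nonadaptive queries by Gavinsky et al. (2015) and Dinur et al. (2025). It is only a tool here, and we claim no priority for it.

## 3 Method

### 3.1 Problem Formulation

**Outputs.** Let $\mathcal Y$ be the Euclidean unit ball of $\mathbb R^D$, and let $G$ act on it by permuting coordinates. The trivial action gives invariance. The action on $\mathcal X$ is arbitrary.

**Wrappers.** A *wrapper* has a random seed, drawn once and used for all inputs. It learns about $M$ and $x$ only through *probes*. Probing $g$ returns $M(gx)$ and costs one forward pass. Probes are made in *rounds*, or batches, each chosen from the seed and the earlier answers.

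- A wrapper is *exact* if its output is an equivariant function of $x$ for every seed and every $M$.
- Its *cost* is the supremum, over $M$ and $x$, of the expected number of probes.
- It *uses $d$ rounds* if, for every $M$ and $x$, it needs more than $d$ rounds with probability at most $1/n$.

The output has to depend on the seed, by an argument of Goldreich et al. (2013). Suppose it does not, and that it is always within $\Delta<1/2$ of $M_G$. On an orbit of size $n$, choose a $0/1$-valued model with the fewest ones among those with output at least $1/2$. It has at least $(1/2-\Delta)n$ ones, and all of them must be probed.

Throughout, $\Delta\in(0,1]$ is the accuracy, and

$$\alpha_d=\frac1{2-2^{1-d}},\qquad K=\frac{16}{\Delta}\min\Big\{D,\frac{16}{\Delta^2}\Big\}.$$

Note that $K\le256/\Delta^3$ in every dimension.

### 3.2 Equivariant Rounding

For a finitely supported function $\pi:\mathcal Y\to\mathbb R$, define

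$$m(\pi)=\sum_c\pi(c)\,c,\qquad \|\pi\|^2=\tfrac12\sum_c\pi(c)^2+\tfrac12\|m(\pi)\|_2^2 .$$

This norm is $G$-invariant and comes from an inner product. The point mass at $c$, written $[c]$, has norm at most $1$.

Draw $\sigma$ uniformly from $[\Delta/2,\Delta]$ and $\tau$ uniformly from $[1-\Delta/2,1)$. Put $\Theta=\{\sigma+k\Delta/2:k=0,1,\dots\}$. For a probability distribution $\pi$, define $\rho(\pi)\in\mathcal Y$ as follows.

- If $\pi(c)>\tau$ for some $c$, then $\rho(\pi)=c$. There is at most one such $c$.
- Otherwise, take $m(\pi)$ and round the absolute value of each coordinate down to $\Theta\cup\{0\}$, keeping its sign.

The *margin* of $\pi$ is

$$\delta(\pi)=\tfrac12\min\Big\{\big|\max_c\pi(c)-\tau\big|,\ \min_i\operatorname{dist}\big(|m(\pi)_i|,\Theta\big)\Big\}.$$

**Lemma 1.** *Let $\pi,\pi'$ be finitely supported probability distributions on $\mathcal Y$.*

1. *The map $\rho$ is equivariant, $\rho([c])=c$, and $\|\rho(\pi)-m(\pi)\|_\infty\le\Delta$.*
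2. *The margin is invariant and $1$-Lipschitz. If $\|\pi'-\pi\|<\delta(\pi)$, then $\rho(\pi')=\rho(\pi)$.*
3. *For fixed $\pi$ and every $t>0$, $\Pr[\delta(\pi)\le t]\le Kt$.*

### 3.3 Certified Averaging and Proof of Equivariance

The rest of the seed consists of independent uniform variables $U_g\in[0,1]$, one for each $g\in G$. Let $L=12\sqrt{\ln n}$. A *level* is an integer $s\in[L\sqrt n,n]$. For each level put

$$R_s=\{g:U_g\le s/n\},\qquad \varepsilon_s=\frac{L\sqrt n}{s},\qquad \zeta_s=\frac L{\sqrt s}.$$

The sets $R_s$ are nested, $R_n=G$, and $\zeta_s\le\varepsilon_s\le1$. For $a\ne1$, define

$$\bar\pi(x)=\frac1n\sum_{g\in G}[y_g(x)],\qquad
\pi_s(x)=\frac1{|R_s|}\sum_{g\in R_s}[y_g(x)],\qquad
A_{s,a}(x)=\frac n{s^2}\sum_{g\in R_s\cap R_sa}[y_g(x)].$$

Thus $m(\bar\pi(x))=M_G(x)$. By (1), the runs on $x$ and $ax$ share a statistic:

$$A_{s,a^{-1}}(ax)=a\,A_{s,a}(x). \tag{2}$$

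**Definition 1.** The input $x$ is *certified at level $s$* if $R_s\neq\emptyset$ and both of the following hold.

- **(C1)** $\|A_{r,a}(x)-\pi_s(x)\|\le2\varepsilon_r$ for all levels $r\le s$ and all $a\ne1$.
- **(C2)** $\delta(\pi_s(x))>4\varepsilon_s$.

These conditions can be checked from the probes in $R_s$. The next lemma holds for every seed.

**Lemma 2.** *If $x$ is certified at level $s$ and $ax$ is certified at level $r$, then $\rho(\pi_r(ax))=a\,\rho(\pi_s(x))$.*

We define the *certified average* by

$$F(x)=\begin{cases}a^{-1}\rho(\pi_s(ax))&\text{if some }ax\text{ is certified at some level }s,\\ \rho(\bar\pi(x))&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 1.** *For every seed and every $M:\mathcal X\to\mathcal Y$, the map $F$ is well defined and equivariant. If $M$ is already equivariant, then $F=M$.*

**Universality.** The design inherits the approximation power of the model, again for every seed.

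**Theorem 2.** *Let $f$ be equivariant, and suppose $\|M-f\|_\infty\le\epsilon$ on the orbit of $x$. Then $\|F(x)-f(x)\|_\infty\le\epsilon+\Delta$ for every seed.*

Since $\Delta$ can be arbitrarily small, a universal family of models into $\mathcal Y$ yields a universal family of equivariant models.

**Computational complexity.** Probing all of $G$ always determines $F(x)$. We do this at once if $K^2\ge n$, if there are no levels, or if some $R_s$ is empty. Otherwise define, for $0\le j\le d$,

$$t_j=K^2\,(n/K^2)^{\alpha_d(2-2^{1-j})},\qquad\text{so that}\quad t_0=K^2,\quad t_d=n,\quad t_{j+1}=t_1\sqrt{t_j}/K. \tag{4}$$

Put $s_j=\min\{n,\lceil L^2t_j\rceil\}$, and start from $j=1$.

1. Probe $R_{s_j}$. If $s_j=n$, return $F(x)$.
2. Compute $\hat\delta=\delta(\pi_{s_j}(x))$. If $\hat\delta<2\zeta_{s_j}$, increase $j$ and go to step 1.
3. Probe $R_s$ for $s=\min\{n,\lceil11L\sqrt n/\hat\delta\rceil\}$. If $x$ is certified at level $s$, return $\rho(\pi_s(x))$.
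4. Probe any remaining elements of $G$ and return $F(x)$.

If $d>\lceil\log_2\log_2n\rceil$, we use this smaller number in place of $d$. The procedure always returns $F(x)$, so it is an exact wrapper.

**Theorem 3.** *Let $G$ be a finite group permuting the coordinates of $\mathcal Y$, and let $d\ge1$. For every $M:\mathcal X\to\mathcal Y$ and every $x$, with probability at least $1-1/n$ the procedure stops within $d$ rounds and*

$$\|F(x)-M_G(x)\|_\infty\le\Delta .$$

*Its cost is $O\big(K^{2-2\alpha_d}\,n^{\alpha_d}\log^{3/2}n\big)$, with an absolute constant. For $d\ge\log_2\log_2n$, this is $O(K\sqrt n\log^{3/2}n)$.*

### 3.4 Lower Bounds

The lower bounds hold already for scalar invariant outputs. We assume that some $x\in\mathcal X$ has trivial stabilizer.

We also give the wrapper an ideal random auxiliary network, from which it could try to build a canonicalizer. A probe of $g$ additionally returns $h(gx)$, where $h$ assigns independent uniform bit strings of any fixed length to distinct inputs. Probabilities and costs are averaged over $h$, and exactness is required for every $h$.

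Call a wrapper *faithful* if, for every invariant $M$ and every input, its output is within $1/3$ of that of $M$ with probability at least $0.99$.

**Theorem 4.** *Under these assumptions, every exact faithful wrapper has cost at least $\sqrt n/4$, regardless of the number of rounds.*

**Theorem 5.** *Under the same assumptions, for each $d\ge1$ there are $c_d>0$ and $n_d$ such that the following holds for $n\ge n_d$. Let an exact wrapper use $d$ rounds and have cost $T$.*

1. *If it is faithful, then $T\ge c_d\,n^{\alpha_d}/\log^{d-1}n$.*
2. *Suppose $\sqrt{3/n}\le\Delta\le1/8$. If, for every model and input, its output is within $\Delta$ of that of equitune with probability at least $0.99$, then*

$$T\ge c_d\,\Delta^{-(2-2\alpha_d)}\,n^{\alpha_d}/\log^{d-1}n .$$

For $D=1$ we have $K=16/\Delta$. So for fixed $d$, Thm. 3 is optimal in both $n$ and $\Delta$ throughout this range, up to logarithms.

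## 4 Applications

We fix $\Delta\le1/8$ and consider the wrappers of §3.1. Lower bounds assume an input with trivial stabilizer.

### 4.1 Products of Two Groups

For $G=G_1\rtimes G_2$ we have $2\sqrt n\le|G_1|+|G_2|$. Thm. 3 therefore gives cost

$$O\big((|G_1|+|G_2|)\log^{3/2}n\big).$$

This is the count of multi-equitune up to the logarithmic factor. The design is universal and approximates equitune. It needs neither a canonical representative nor commuting output actions.

The bound does not depend on $D$. It covers class probabilities, invariant normalized embeddings, and next-token distributions under permutations of the vocabulary.

No fixed number of rounds achieves this count for two factors of equal order $b$. With two rounds, as when one first canonicalizes and then averages, the optimal cost is $b^{4/3}$ up to logarithms.

### 4.2 Products of Many Groups

For $N$ factors of order $b$, the optimal cost is $b^{N/2}$ up to powers of $\log n$. For fixed $N\ge3$ this exceeds the sum $Nb$ by a power of $b$. For fixed $b\ge2$ it is exponential in $N$.

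Evaluating the model at the average of the input over a factor, as in the last appendix of Baltaji et al. (2024), does not avoid these bounds in general. Take a direct product of groups of order at least $3$. Let it act on the tensor product of the sum-zero subspaces of their regular representations.

On each such subspace a nonidentity element has trace $-1$, so it is not a scalar. The action is therefore faithful, and a generic input has trivial stabilizer. Every factor average of this input is $0$. Setting $M(0)=0$ makes the extra evaluations uninformative, and the proofs apply unchanged.

## 5 Conclusion

For bounded outputs with a permutation action, exact equivariance together with a fixed-accuracy approximation of equitune costs $\sqrt{|G|}$ expected probes, up to logarithms. Restricting to $d$ batches changes the exponent to $1/(2-2^{1-d})$.

**Limitations.**

- The results are asymptotic, and we report no experiments. For the small groups tested by Baltaji et al. (2024), our procedure probes the whole group.
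- We count only forward passes. Checking (C1) takes additional arithmetic that is polynomial in $n$ and $D$.
- The output is generally discontinuous, and general rotations of the output space are not covered.
- The lower bounds do not apply to canonicalizers that exploit the coordinates of the input.
- We do not determine the exact logarithmic factors, or the dependence on $\Delta$ when rounds are unlimited.

## A Additional Definitions

**Concentration.** Let $Z_i$ be independent mean-zero vectors in a Hilbert space, with $\|Z_i\|\le1$ and $\sum_i\mathbb E\|Z_i\|^2\le v$. The Bernstein form of Pinelis (1994, Thm. 3.4) states that

$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge t\Big]\le2\exp\big(-t^2/(2v+2t/3)\big).$$

In particular, for $0<\varepsilon\le1$,

$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge\varepsilon v/3\Big]\le2e^{-\varepsilon^2v/20}. \tag{5}$$

**Divergences.** $\mathrm{KL}$ denotes relative entropy with natural logarithms. If an event has probabilities $p$ and $q$ under laws $P$ and $Q$, then data processing gives

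$$\mathrm{KL}(P\|Q)\ge2(p-q)^2\qquad\text{and}\qquad \mathrm{KL}(P\|Q)\ge p\ln\frac p{eq}. \tag{6}$$

Bernoulli laws with parameters $\sin^2\phi$ and $\sin^2\phi'$, where $\phi,\phi'\in[0,\pi/2]$, have Hellinger affinity $\cos(\phi-\phi')$. The total variation distance between their $t$-fold products is therefore at most

$$\sqrt{1-\cos^{2t}(\phi-\phi')}\le\sqrt t\,|\phi-\phi'|. \tag{7}$$

## B Proofs

### B.1 The Design

**Proof of Lem. 1.** All coordinates use the same thresholds, so $\rho$ is equivariant and $\delta$ is invariant. Since $\tau<1$, we have $\rho([c])=c$. Rounding moves each coordinate by at most $\Delta$. If $\pi(c)>\tau$, then $\|m(\pi)-c\|_2\le2(1-\tau)\le\Delta$. This proves part 1.

Each $\pi(c)$ and each $m(\pi)_i$ is a $\sqrt2$-Lipschitz function of $\pi$. Hence $\delta$ is $1$-Lipschitz. Now let $\|\pi'-\pi\|<\delta(\pi)$. If $\pi(c)>\tau$, then also $\pi'(c)>\tau$. Otherwise $\max_c\pi'(c)<\tau$, and no coordinate of the mean crosses a threshold. This proves part 2.

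Part 3 is trivial for $t>\Delta/8$, so let $t\le\Delta/8$. Only coordinates with $|m(\pi)_i|\ge\Delta/4$ can lie within $2t$ of $\Theta$, and there are at most $\min\{D,16/\Delta^2\}$ of them. Each does so with probability at most $8t/\Delta$. The same bound holds for the event $|\max_c\pi(c)-\tau|\le2t$. A union bound gives $Kt$. ∎

**Proof of Lem. 2.** Exchanging $x$ and $ax$ if necessary, assume $s\le r$. Suppose $a\ne1$. By (C1) for both inputs and by (2),

$$\|\pi_r(ax)-a\pi_s(x)\|\le\|\pi_r(ax)-A_{s,a^{-1}}(ax)\|+\|A_{s,a}(x)-\pi_s(x)\|\le4\varepsilon_s .$$

If $a=1$, the same bound follows by comparing both distributions with $A_{s,b}(x)$ for any $b\ne1$. By (C2), $4\varepsilon_s<\delta(a\pi_s(x))$. Lem. 1 now gives the claim. ∎

**Proof of Thm. 1.** Suppose $ax$ and $bx$ are both certified. Lem. 2, applied to the input $ax$ and the element $ba^{-1}$, shows that they give the same value in (3). So $F$ is well defined.

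The case that applies in (3) depends only on the orbit. In the first case, writing $ax=(ab^{-1})(bx)$ gives

$$F(bx)=ba^{-1}\rho(\pi_s(ax))=bF(x).$$

In the second case, equivariance follows from $\bar\pi(bx)=b\bar\pi(x)$.

In both cases, (1) shows that $F(x)=\rho(\pi)$ for a probability distribution $\pi$ supported on $\{y_g(x):g\in G\}$. If $M$ is equivariant, then $\pi=[M(x)]$, and so $F(x)=M(x)$. ∎

**Proof of Thm. 2.** For every $g$,

$$\|y_g(x)-f(x)\|_\infty=\|M(gx)-f(gx)\|_\infty\le\epsilon .$$

The distribution $\pi$ from the previous proof thus satisfies $\|m(\pi)-f(x)\|_\infty\le\epsilon$. Apply part 1 of Lem. 1. ∎

**Lemma 3.** *Fix $M$ and $x$. With probability at least $1-1/n$, all levels $s$ and all $a\ne1$ satisfy*

$$0<|R_s|\le2s,\qquad\|\pi_s(x)-\bar\pi(x)\|\le\zeta_s,\qquad\|A_{s,a}(x)-\bar\pi(x)\|\le\varepsilon_s .$$

**Proof.** We omit $x$ from the notation. Put $v=s^2/n$ and

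$$Z_g=\big(\mathbf 1[g\in R_s,\ ga^{-1}\in R_s]-s^2/n^2\big)\,[y_g].$$

These vectors have mean zero and norm at most $1$. Moreover, $\sum_g\mathbb E\|Z_g\|^2\le v$ and $A_{s,a}-\bar\pi=v^{-1}\sum_gZ_g$.

The graph on $G$ with edges $\{g,ga^{-1}\}$ has maximum degree at most two, so it has a proper $3$-coloring. Within a color class, the $Z_g$ depend on disjoint pairs of seed variables and are independent. Apply (5) to each class with $\varepsilon=\varepsilon_s$. The third inequality then fails with probability at most $6e^{-L^2/20}$.

Next let $B_s=s^{-1}\sum_{g\in R_s}[y_g]$. Two applications of (5), with $v=s$ and $\varepsilon=\zeta_s$, give

$$\|B_s-\bar\pi\|\le\zeta_s/3,\qquad\big||R_s|/s-1\big|\le\zeta_s/3,$$

except with probability $4e^{-L^2/20}$. Since $B_s=(|R_s|/s)\pi_s$ and $\|\pi_s\|\le1$, these imply the first two inequalities.

The total failure probability is at most $6n^2\cdot n^{-7.2}\le1/n$. ∎

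**Proof of Thm. 3.** Let $\mathcal E$ be the event of Lem. 3, and put $\delta^*=\delta(\bar\pi(x))$.

*Accuracy.* Assume $\mathcal E$, and suppose $ax$ is certified at level $s$. Then

$$\|\pi_s(ax)-a\bar\pi(x)\|\le3\varepsilon_s .$$

For $a\ne1$ this follows from (C1) and (2), and for $a=1$ it is part of $\mathcal E$. By (C2) and Lem. 1, $\rho(\pi_s(ax))=a\rho(\bar\pi(x))$. So $F(x)=\rho(\bar\pi(x))$ in both cases of (3). This is within $\Delta$ of $M_G(x)$.

If $K^2\ge n$ or there are no levels, one round of $n$ probes is within the claimed cost. We assume from now on that neither holds.

*Rounds.* On $\mathcal E$, no $R_s$ is empty. Also, (C1) holds for $x$ at every level, because $\varepsilon_r+\zeta_s\le2\varepsilon_r$ for $r\le s$. Hence $x$ is certified at level $s$ whenever $\delta^*>5\varepsilon_s$.

If step 3 is reached, then $|\hat\delta-\delta^*|\le\zeta_{s_j}\le\hat\delta/2$. So either $s=n$, or

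$$5\varepsilon_s\le5\hat\delta/11<\delta^* .$$

In both cases step 4 makes no probes. Since $s_d=n$, step 3 is reached only with $j<d$. Thus at most $d$ rounds occur on $\mathcal E$.

*Cost.* The complement of $\mathcal E$ contributes at most $1$ to the expected number of probes. On $\mathcal E$, the first round uses at most $4L^2t_1$ probes.

On $\mathcal E$, moving from $j$ to $j+1$ requires $\delta^*<3\zeta_{s_j}\le3/\sqrt{t_j}$. By Lem. 1 and (4), the next round contributes at most

$$\frac{3K}{\sqrt{t_j}}\cdot4L^2t_{j+1}=12L^2t_1 .$$

On $\mathcal E$, step 3 uses at most $2\min\{n,B/\delta^*\}$ probes, where $B=18L\sqrt n$. By Lem. 1,

$$\mathbb E\min\{n,B/\delta^*\}=\int_0^n\Pr[\delta^*<B/u]\,du\le1+KB\ln n .$$

The total is $O(dL^2t_1+KL\sqrt n\log n)$. We have $t_1=K^{2-2\alpha_d}n^{\alpha_d}\ge K\sqrt n$, so the claimed bound holds for $d\le\lceil\log_2\log_2n\rceil$.

Finally, $\alpha_d-1/2\le2^{-d}$. Hence $K\sqrt n\le t_1\le2K\sqrt n$ whenever $d\ge\log_2\log_2n$, which covers all larger $d$. ∎

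### B.2 The Lower Bounds

Fix an input $x$ with trivial stabilizer. The values of $M$ and $h$ can then be prescribed freely at the $n$ points $gx$. We set $M=0$ outside this orbit.

**Proof of Thm. 4.** Let $T$ be the cost. Let $M_0$ and $M_1$ equal $0$ and $1$, respectively, on the orbit. By Markov's inequality, some choice of the seed and $h$ makes both runs on $x$ accurate to $1/3$, with at most $4T$ probes each. Let $Q_0$ and $Q_1$ be their probe sets.

Suppose $16T^2<n$. Then there is an $a\notin Q_1^{-1}Q_0$, and the sets $Q_0x$ and $Q_1ax$ are disjoint. Define $M'$ and $h'$ so that they give the answers of the first run at $gx$ for $g\in Q_0$, and the answers of the second run at $gax$ for $g\in Q_1$.

With the same seed, the output is now at most $1/3$ on $x$ and at least $2/3$ on $ax$. This contradicts exactness. ∎

Thm. 5 uses the following estimate.

**Lemma 4.** *Let $X$ be a uniform finite bit string divided into $n\ge2$ blocks. A randomized algorithm reads whole blocks in at most $d\le n$ rounds and outputs a bit. Suppose each block is read with probability at most $\gamma>0$, over $X$ and the coins. Put $\beta=12\ln n$ and $\Phi(X)=\Pr[\text{output }1\mid X]$. Then*

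$$\operatorname{Var}\Phi\le4\beta^{d-1}\gamma+1/n .$$

**Proof.** Put $\theta_j=\beta^{j-1}\gamma$. Call a string *$j$-light* if, on that string and for every $k\le j$, each block is read in round $k$ with probability at most $\theta_k$ over the coins. Every string is $1$-light.

*Step 1: an entropy bound.* Let $E$ be a nonempty set of $j$-light strings. Let $\mu$ be uniform on $E$, and put $H=\ln(1/\Pr[X\in E])$. Let $P_\mu$ and $P$ be the joint laws of the coins and the answers in the first $j$ rounds, for $X\sim\mu$ and for uniform $X$. We claim that

$$\mathrm{KL}(P_\mu\|P)\le4\theta_jH. \tag{8}$$

In this step, expectations are over $X\sim\mu$. Let $\mu_i$ be the law of the bit $X_i$ given $X_{<i}$, and let $\eta_i$ be its relative entropy with respect to a fair bit. The chain rule gives $\sum_i\mathbb E\eta_i=H$.

Fix the coins. Let $Q_k$ be the set of bits read in the first $k$ rounds. Let $C_k$ be the subcube of strings that agree with $X$ on $Q_k$; these are exactly the strings that give the same answers. For $i\notin Q_k$, let $\mu_i^k$ be the law of $X_i$ given $C_k$ and $X_{<i}$. Then

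$$\prod_i\mu_i(X_i)=\mu(X)=\mu(C_k)\prod_{i\notin Q_k}\mu_i^k(X_i).$$

Taking logarithms and expectations gives

$$W_k:=\mathbb E\sum_{i\in Q_k}\ln\big(2\mu_i(X_i)\big)=\mathbb E\ln\big(2^{|Q_k|}\mu(C_k)\big)+\mathbb E\sum_{i\notin Q_k}\mathrm{KL}(\mu_i^k\|\mu_i). \tag{9}$$

The first term on the right is the relative entropy of the answers in the first $k$ rounds. Both terms are nonnegative, so each is at most $W_k$.

For a law $\lambda\ll\mu_i$ on $\{0,1\}$, Jensen's inequality gives

$$\mathbb E_{u\sim\lambda}\ln(2\mu_i(u))\le\mathrm{KL}(\lambda\|\mu_i)+\ln\sum_u2\mu_i(u)^2\le\mathrm{KL}(\lambda\|\mu_i)+2\eta_i .$$

For the last step, write $\mu_i(1)=(1+\xi)/2$ and use $\ln(1+\xi^2)\le\xi^2\le2\eta_i$.

The set $Q_k\setminus Q_{k-1}$ is determined by $C_{k-1}$. Apply the last inequality to its elements with $\lambda=\mu_i^{k-1}$, and use (9). This gives

$$W_k-W_{k-1}\le W_{k-1}+2\,\mathbb E\sum_{i\in Q_k\setminus Q_{k-1}}\eta_i .$$

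Now average over the coins, on which $\eta_i$ does not depend. By lightness, the averages satisfy $\overline W_k\le2\overline W_{k-1}+2\theta_kH$ for $k\le j$. Since $\overline W_0=0$ and $\beta\ge4$, induction gives $\overline W_j\le4\theta_jH$. This proves (8).

*Step 2: most strings are light.* Fix a block and some $j<d$. Let $E$ be the set of $j$-light strings on which this block is read in round $j+1$ with probability greater than $\theta_{j+1}$. Whether it is read is determined by the coins and the first $j$ rounds.

If $E\neq\emptyset$, then (6) and (8) give

$$\theta_{j+1}\ln(\beta/e)\le4\theta_jH .$$

As $\beta\ge e^2$, we obtain $H\ge3\ln n$. A union bound over blocks and rounds shows that $X$ is $d$-light except with probability $dn\cdot n^{-3}\le1/n$.

*Step 3: the variance.* Let $E$ be the set of $d$-light strings with $\Phi-\mathbb E\Phi>t$. By (6) and (8), $\Pr[X\in E]\le e^{-t^2/(2\theta_d)}$. The lower tail satisfies the same bound. Therefore

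$$\operatorname{Var}\Phi\le\frac1n+\int_0^\infty4t\,e^{-t^2/(2\theta_d)}\,dt=\frac1n+4\theta_d .\qquad∎$$

**Proof of Thm. 5.** Let the values of $M$ on the orbit be independent Bernoulli variables with parameter $\sin^2\phi$. The angle $\phi$ ranges over an interval $I\subseteq[0,\pi/2]$ of length $\ell$.

- For part 1, take $I=[0,\pi/2]$.
- For part 2, let $\sin^2\phi$ range over $[\frac12-2\Delta,\frac12+2\Delta]$. Then $4\Delta\le\ell\le5\Delta$.

In both cases $n\ell^2\ge1$. Define $t_j$ by (4) with $1/\ell$ in place of $K$, so that

$$\ell^{-2}=t_0\le\dots\le t_d=n,\qquad t_j=t_1\ell\sqrt{t_{j-1}} .$$

Put $\gamma=1/(400\beta^{d-1})$ and $\kappa=1/(10(d+1))$. Let $f$ be the indicator that the output on $x$ exceeds $1/2$.

*Step 1: a balanced angle.* At the left endpoint of $I$, $f=0$ except with probability $0.0125$. At the right endpoint, $f=1$ except with the same probability. In part 2 this uses Hoeffding's bound $e^{-2n\Delta^2}\le e^{-6}$ for the deviation of $M_G(x)$.

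By Markov's inequality, the seeds for which these two error probabilities sum to at most $1/4$ have total probability at least $0.9$. Fix such a seed, leaving $h$ random. By continuity, there is a $\phi^*\in I$ with $\sin^2\phi^*$ a dyadic rational and

$$0.45\le\Pr\nolimits_{\phi^*}[f=1]\le0.55 .$$

At this angle, each answer $(M(gx),h(gx))$ is a function of its own finite block of uniform bits.

*Step 2: the balanced angle is expensive.* Choose $a\in G$ uniformly and run the wrapper on $ax$. Abort with output $0$ before round $d+1$, or before any round that would bring the number of probes above $\gamma n$. If there is no abort, output the indicator that the wrapper's answer exceeds $1/2$. By exactness, this indicator equals $f$.

The translated array of answers is independent of $a$, and hence so is the probe set $Q$. The blocks read are those indexed by $Qa$. Each block is therefore read with probability $\mathbb E|Q|/n\le\gamma$.

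For $n\ge\max\{d,100\}$, Lem. 4 gives $\operatorname{Var}\Phi\le0.02$. By Jensen's inequality and the triangle inequality,

$$\Pr\nolimits_{\phi^*}[\text{abort}]\ge\mathbb E(\Phi-f)^2\ge\big(\sqrt{\operatorname{Var}f}-\sqrt{\operatorname{Var}\Phi}\big)^2\ge0.1 .$$

The abort probability is the same for every $a$, so this bound holds for the run on $x$.

*Step 3: nearby angles are expensive.* Let $N_j$ be the number of probes in the first $j$ rounds of that run, with $N_0=0$. Define

$$E_j=\{N_{j-1}\le\gamma t_{j-1},\ N_j>\gamma t_j\}\quad(1\le j\le d),$$

$$E_{d+1}=\{N_d\le\gamma t_d,\ \text{round }d+1\text{ occurs}\}.$$

These events cover the abort event. Hence $\Pr_{\phi^*}[E_j]\ge\kappa$ for some $j$.

The answers to distinct probes, listed in the order in which they are requested, are independent and identically distributed. The event $E_j$ is determined by the first $\lfloor t_{j-1}\rfloor$ of them. By (7),

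$$\Pr\nolimits_\phi[E_j]\ge\kappa/2\qquad\text{whenever}\qquad|\phi-\phi^*|\le\frac{\kappa}{2\sqrt{t_{j-1}}} .$$

This radius is at most $\ell/2$, so at least one side of the neighborhood lies in $I$. For $\phi$ uniform on $I$, it follows that

$$\Pr[E_j]\ge\frac{\kappa^2}{4\ell\sqrt{t_{j-1}}}. \tag{10}$$

*Step 4: averaging over seeds.* The distribution of $M$ obtained from a uniform $\phi$ does not depend on the seed. Under it, round $d+1$ occurs with probability at most $1/n$. By (10), the seeds with $j=d+1$ therefore have total probability at most $4\ell/(\kappa^2\sqrt n)$. This is below $0.4$ once $n$ is large in terms of $d$.

So the seeds with $j\le d$ have total probability at least $1/2$. For each of them, the expected number of probes is at least

$$\gamma t_j\cdot\frac{\kappa^2}{4\ell\sqrt{t_{j-1}}}=\frac{\gamma\kappa^2t_1}{4}.$$

We conclude that

$$T\ge\frac{\gamma\kappa^2}{8}\,\ell^{-(2-2\alpha_d)}\,n^{\alpha_d}.$$

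Substituting $\ell=\pi/2$ gives part 1, and $\ell\le5\Delta$ gives part 2. ∎
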